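# Equilibria with Trade in a Large Mobile Data Trading Market: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a data trading market (DTM), mobile users buy and sell quota through a pay-as-bid double auction. The main theorem of Yu, Cheung, and Huang says that this game has a unique Nash equilibrium (NE), in which all traders propose the market clearing price. Taken literally, the uniqueness claim is false, because a market without bids is also at an NE. We give a short, self-contained proof of the corrected theorem. With continuous prices and a continuum of users whose high-demand probabilities have no atoms and full support, the clearing price is unique, the stated profile is an NE, and every NE with positive volume has its outcome for almost every user. The proof uses one deviation and one payoff bound. It computes no best responses and works for every tie-breaking rule. The same two steps show that NEs with positive volume are competitive in finite markets that are thick relative to any single user.

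## 1 Introduction

### 1.1 Background and Motivation

A monthly data plan leaves some users with unused quota while others pay overage fees. In 2014, China Mobile Hong Kong opened a platform on which its subscribers can trade quota. Yu, Cheung, and Huang [1] modeled such a *data trading market* (DTM) as a three-stage game: the operator sets a fee, the users choose operators, and the subscribers trade.

Their analysis rests on the equilibrium of the trading stage [1, Theorem 1]. Users who are unlikely to exceed their quota sell, users who are likely to exceed it buy, and both groups propose the price at which supply equals demand. The proof in [1, Appendices B–D] first derives a five-case best response that depends on how tied bids share the volume. It then excludes rationing, and finally compares the prices of two sellers, of two buyers, and of a seller and a buyer.

We address three questions about this theorem:

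- In what sense is the equilibrium unique?
- Can it be found without computing best responses?
- What remains true with finitely many users?

### 1.2 Contributions

Our starting point is the following deviation. Suppose that some selling price lies strictly below some buying price, and fix a price between them. At that price, one side offers no more than the other. A user on that side can move his bid to this price, still transact his whole quantity, and earn more. Hence an NE with trade has a single transaction price. It remains to compare each user's payoff with that of a price taker.

Our results, all for continuous prices, are the following.

- *Short proof of the equilibrium theorem*: In a continuum market with an atomless, full-support distribution of high-demand probabilities, we prove that the profile of [1] is an NE. We also prove that its outcome is, up to a null set of users, the only equilibrium outcome with positive volume (Theorem 1). The whole argument is in Appendices B–D.
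- *Corrections to the statement*: We show by examples that the restrictions to positive volume and to outcomes cannot be dropped, and that the clearing equation needs a distributional assumption (Section 3.3.3).
- *General populations*: In any continuum market and any thick finite market, the equilibrium outcomes with positive volume are exactly the competitive ones with positive volume (Theorem 2). When users are sampled from the population of Theorem 1 and the fee permits trade, their prices converge to the continuum price (Corollary 1).

We do not revisit the operator selection or the fee optimization of [1].

### 1.3 Related Literature on Data Trading and Market Games

In [2], Yu *et al.* studied a single user's data trading problem from a behavioral viewpoint. In [3], Wang *et al.* studied trading with rollover at prices set by the operator. The only proof of the equilibrium theorem for the DTM game that we know is the one in [1].

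The principle that price competition leads to competitive outcomes is classical. In [4], Dubey proved a Nash–Walras equivalence for price-quantity market games. Simon [5] and Benassy [6] obtained related results, and Dubey and Sondermann [7] treated markets without competitors on one side. Undercutting arguments, no-trade equilibria, and the need for competition on each side all belong to this literature, and we claim none of them as new.

The closest precedent for our Lemma 2 is [8, Proposition 3.2], where Hassidim *et al.* compared a bidder in first-price auctions with a price taker. Their market is one-sided, so the highest bid supplies the price. In our two-sided market, Lemma 1 supplies it. In [9], Jantschgi *et al.* treated finite and infinite double auctions in one model, as we do. Our contribution is a short route through the DTM game that invokes no result of these papers.

Section 2 describes the platform. Section 3 solves the game in a large market, Section 4 treats general populations, and Section 5 concludes. The appendices contain the proofs.

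## 2 System Model

### 2.1 Users' Decisions

The users form a measure space $(\mathcal I,\mu)$ with $0<\mu(\mathcal I)<\infty$. In a *finite market*, $\mu$ is the counting measure. In a *large market*, each user has measure zero. This formalizes the standing assumption of [1] that a single user has no effect on the population.

Let $\kappa>0$ be the overage fee, and let $\theta\in[0,\kappa]$ be the operation fee per unit sold. User $i$ submits a bid $x_i=(a_i,\pi_i,q_i)$ with a role $a_i\in\{s,b\}$, a price $\pi_i\in[0,\kappa]$, and a quantity $q_i\ge0$. Profiles are measurable and have finite total quantity. Prices are continuous, as in the strategy set of [1], whose Appendix C lets the price unit tend to zero.

### 2.2 Mobile Data Trading Platform

Define the quantities offered and requested at price $\pi$ by

$$
A(\pi)\triangleq\int_{\{a_i=s,\ \pi_i\le\pi\}}q_i\,d\mu,
\qquad
B(\pi)\triangleq\int_{\{a_i=b,\ \pi_i\ge\pi\}}q_i\,d\mu .
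$$

Thus $A$ is nondecreasing and $B$ is nonincreasing. The platform matches the cheapest selling bids with the highest buying bids for as long as their prices are compatible. User $i$ transacts a quantity $r_i\in[0,q_i]$ at his own price. Tied bids share the volume by any rule, such as the equal sharing of [1].

The total sold and the total bought both equal the *volume*

$$
V=\max_{\pi\in[0,\kappa]}\min\{A(\pi),B(\pi)\}. \tag{1}
$$

Apart from (1), we use only two properties of the platform.

- **(R1)** A selling bid at price $\pi$ is transacted in full if $A(\pi)\le B(\pi)$ and $B(\pi)>0$. It transacts nothing if $B(\pi)=0$.
- **(R2)** A buying bid at price $\pi$ is transacted in full if $B(\pi)\le A(\pi)$ and $A(\pi)>0$. It transacts nothing if $A(\pi)=0$.

Appendix A derives (1), (R1), and (R2). In a large market, the matching determines transactions only up to a null set. We complete that model by imposing (R1) and (R2) on every bid, exactly as they hold in a finite market.

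## 3 Mobile Data Trading Game

### 3.1 Model: DTM User

User $i$ has quota $Q_i$. His demand is $d_{i,h}>Q_i$ with probability $p_i\in(0,1)$, and is $d_{i,l}<Q_i$ otherwise. We write

$$
v_i\triangleq\kappa p_i,\qquad \sigma_i\triangleq Q_i-d_{i,l},\qquad \delta_i\triangleq d_{i,h}-Q_i .
$$

Types are measurable, and $\sigma_i$ and $\delta_i$ are integrable.

His payoff in [1] is his net trading revenue, minus his expected overage charge, minus a constant. Subtracting his payoff without trade gives his *gain* from selling or buying $r$ units at price $\pi$:

$$
\begin{aligned}
G_i^s(\pi,r)&=(\pi-\theta-v_i)\,r-(\kappa-v_i)\,[r-\sigma_i]^+,\\
G_i^b(\pi,r)&=(v_i-\pi)\,r-v_i\,[r-\delta_i]^+ .
\end{aligned} \tag{2}
$$

Consider a price taker, who may choose any trade at a price $t\in[0,\kappa]$. His selling gain has slope $t-\theta-v_i$ up to $\sigma_i$, and slope $t-\theta-\kappa\le0$ afterwards. His buying gain has slope $v_i-t$ up to $\delta_i$, and slope $-t\le 0$ afterwards. His largest gain is therefore

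$$
W_i(t)=\max\{0,\ (t-\theta-v_i)\sigma_i,\ (v_i-t)\delta_i\}.
$$

We call a trade that attains $W_i(t)$ *optimal at $t$*. With the thresholds $P_L(t)\triangleq(t-\theta)/\kappa$ and $P_H(t)\triangleq t/\kappa$, the trade in Table 1 is optimal at $t$.

**Table 1: Users' decisions at price $t$**

| User type | Role | Quantity | Price |
|---|---|---|---|
| $p_i\le P_L(t)$ | $s$ | $\sigma_i$ | $t$ |
| $P_L(t)<p_i<P_H(t)$ | $s$ or $b$ | $0$ | $0$ |
| $p_i\ge P_H(t)$ | $b$ | $\delta_i$ | $t$ |

A *threshold user* has $p_i\in\{P_L(t),P_H(t)\}$. If $\theta=0$, he may follow either the first or the last row. When $0<t<\kappa$, both final slopes are negative. In that case the trade in Table 1 is the *only* optimal trade of a non-threshold user, and a threshold user may trade any amount up to his listed quantity.

### 3.2 Problem Formulation: Users' Non-cooperative Game

**Definition 1.** A profile is an *NE* if no user can increase his gain by changing only his own bid. It is an *NE with trade* if also $V>0$. Its *outcome* specifies who sells or buys how much, and at what price.

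Since a user can bid a zero quantity, every gain at an NE is nonnegative.

### 3.3 Analysis: Nash Equilibrium

#### 3.3.1 Single Price Analysis

Both lemmas hold for arbitrary type distributions. Except for Lemma 2(b), they hold in finite as well as large markets.

**Lemma 1.** *At any NE with trade, there is a price $t\in(\theta,\kappa)$ such that $A(t),B(t)\ge V$ and*

$$
A(\pi)=0\ \text{ for all }\pi<t,\qquad B(\pi)=0\ \text{ for all }\pi>t. \tag{3}
$$

Appendix B proves this by the deviation described in Section 1.2.

**Lemma 2.** *Suppose that a profile satisfies (3) for some $t\in[0,\kappa]$.*

*(a) No bid gives user $i$ more than $W_i(t)$. If a bid gives him exactly $W_i(t)$, then his trade is optimal at $t$, and his price is $t$ unless he transacts nothing.*

*(b) If the market is large, $0<t<\kappa$, and $A(t),B(t)>0$, then user $i$ has bids whose gains are arbitrarily close to $W_i(t)$.*

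In words, a user cannot obtain better terms than $t$, and in a large market he can obtain almost those terms. Appendix C contains the proof.

#### 3.3.2 Equilibrium Characterization

The clearing equation of [1] is

$$
S(\pi)\triangleq\int_{\{p_i\le P_L(\pi)\}}\sigma_i\,d\mu
\;=\;\int_{\{p_i\ge P_H(\pi)\}}\delta_i\,d\mu\triangleq D(\pi). \tag{4}
$$

**Assumption 1.** The distribution of $p_i$ has no atoms and gives positive mass to every nonempty open subinterval of $(0,1)$.

The uniform distribution, which [1] adopts for its closed-form results, satisfies this assumption. We do not need the independence assumptions of [1].

**Theorem 1.** *Consider a large market that satisfies Assumption 1.*

*(a) Equation (4) has a unique solution $\hat\pi\in[0,\kappa]$. Its two sides are positive at $\hat\pi$ if $\theta<\kappa$.*

*(b) Table 1 at price $\hat\pi$ is an NE, and all its bids are transacted in full.*

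*(c) At every NE with trade, all transactions take place at price $\hat\pi$. Every user outside the null set of threshold users makes the trade in Table 1 at $\hat\pi$.*

Appendix D contains the proof. Part (c) says that every NE with trade becomes Table 1, almost everywhere, once we cancel the untransacted quantities and set the prices of empty bids to zero.

For example, let $p_i$ be uniform and independent of $(Q_i,d_{i,l},d_{i,h})$, whose means are $(Q,D_l,D_h)$. Then (4) reads $(\pi-\theta)(Q-D_l)=(\kappa-\pi)(D_h-Q)$, and we recover the price in [1]:

$$
\hat\pi=\frac{(D_h-Q)\kappa+(Q-D_l)\theta}{D_h-D_l}.
$$

#### 3.3.3 Necessity of the Qualifications

Theorem 1 differs from the literal statement in [1] in three ways. The statement is false if any one of these qualifications is simply removed.

- *Positive volume*: If all quantities are zero, a deviating user has no counterparty. This profile is therefore always an NE. The argument in [1, Appendix C] likewise considers only users who transact.
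- *Outcomes rather than bids*: Starting from Table 1 with $\theta<\kappa$, let the users in the middle row offer data at a price above $\hat\pi$. The outcome and condition (3) are unchanged, so Lemma 2(a) shows that this is another NE.
- *The type distribution*: Let $\kappa=4$ and $\theta=0$. Take two users, or two groups of unit mass, with $v_i=1$ and $v_i=3$. If $\sigma_i=\delta_i=1$, every price in $(1,3)$ solves (4). If $\sigma_i=1$ and $\delta_i=3$, no price does.

## 4 General Populations

We now drop Assumption 1 and allow finite markets. This section is not needed for Theorem 1.

### 4.1 Model: Thick Markets

A small market can trade too little. In the two-user example with $\sigma_i=\delta_i=1$, the bids $(s,2,q)$ and $(b,2,q)$ form an NE for every $q\in(0,1]$, since neither user can trade more than the other bids. We exclude this with a condition on the types.

Let $S^\circ$ and $D^\circ$ be defined as $S$ and $D$ in (4), but with strict inequalities. In a finite market, let $m\triangleq\max_i\max\{\sigma_i,\delta_i\}$.

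**Definition 2.** A finite market is *thick* if $\max\{S^\circ(t),D^\circ(t)\}>m$ for every $t\in[0,\kappa]$.

**Definition 3.** An outcome is *competitive at $t$* if all transactions take place at $t$, every user's trade is optimal at $t$, and the totals sold and bought are finite and equal.

### 4.2 Analysis: Nash Equilibrium

**Theorem 2.** *Consider any large market or any thick finite market.*

*(a) The outcomes of the NEs with trade are exactly the competitive outcomes with positive volume.*

*(b) Suppose that $\hat\pi$ solves (4) with both sides positive, and that the threshold users at $\hat\pi$ have measure zero. Then Table 1 at $\hat\pi$ is an NE. At every NE with trade, almost every user sells or buys the quantity listed there.*

*(c) A thick finite market has an NE with trade.*

Appendix E contains the proof. The next result, proved in Appendix F, obtains the price of Theorem 1 from finite games, where no convention about null sets is involved.

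**Corollary 1.** *Let $\theta<\kappa$, and draw $I$ users independently from a large market that satisfies Assumption 1. Almost surely, the sampled market is thick for all large $I$, and the prices of its NEs with trade converge to $\hat\pi$, uniformly over these NEs.*

## 5 Conclusion

We proved the equilibrium theorem of [1] for large markets under Assumption 1, with uniqueness understood as uniqueness of the outcome with trade. One deviation forces a single price, and one payoff bound then gives both existence and uniqueness. The same steps characterize the NEs with trade in thick finite markets. We have not treated markets with a fixed price unit, where the clearing price need not be an admissible bid.

## References

[1] J. Yu, M. H. Cheung, and J. Huang, "Economics of mobile data trading market," arXiv:2012.02491, 2020.

[2] J. Yu, M. H. Cheung, J. Huang, and H. V. Poor, "Mobile data trading: Behavioral economics analysis and algorithm design," arXiv:1702.02722, 2017.

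[3] Z. Wang, L. Gao, J. Huang, and B. Shou, "Economic viability of data trading with rollover," arXiv:1905.06704, 2019.

[4] P. Dubey, "Price-quantity strategic market games," *Econometrica*, vol. 50, no. 1, pp. 111–126, 1982.

[5] L. K. Simon, "Bertrand, the Cournot paradigm and the theory of perfect competition," *Review of Economic Studies*, vol. 51, no. 2, pp. 209–230, 1984.

[6] J.-P. Benassy, "On competitive market mechanisms," *Econometrica*, vol. 54, no. 1, pp. 95–108, 1986.

[7] P. Dubey and D. Sondermann, "Perfect competition in an oligopoly (including bilateral monopoly)," *Games and Economic Behavior*, vol. 65, no. 1, pp. 124–141, 2009.

[8] A. Hassidim, H. Kaplan, Y. Mansour, and N. Nisan, "Non-price equilibria in markets of discrete goods," arXiv:1103.3950, 2011.

[9] S. Jantschgi, H. H. Nax, B. S. R. Pradelski, and M. Pycia, "On market prices in double auctions," University of Zurich, Department of Economics, Working Paper 404, 2022.

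## Appendix A: Derivation of the Transaction Rules

We follow the description of the mechanism in [1, Section 2.2.2]. Consider a finite market first. If anything is matched, let $t$ be the highest matched selling price. Every matched buying price is at least $t$, so the matched volume is at most $\min\{A(t),B(t)\}$. If that volume were below $\min\{A(\pi),B(\pi)\}$ for some $\pi$, a compatible pair would remain and matching would continue. This gives (1).

In a large market, (1) defines the volume, and each side supplies it in order of priority. The maximum is attained because $A$ and $B$ are upper semicontinuous.

If $A(\pi)\le B(\pi)$, then $V\ge A(\pi)$, so the selling bids priced at most $\pi$ are transacted in full. If $B(\pi)=0$, then either $V=0$, or a maximizer $t$ in (1) satisfies $t<\pi$ and $A(t)\ge V$. In the latter case, cheaper bids exhaust the volume. This gives (R1), and (R2) is symmetric.

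In a large market these conclusions hold for almost every bid. Imposing them on the remaining bids changes no aggregate. ∎

## Appendix B: Proof of Lemma 1

We first show that at an NE there are no prices $\pi<\pi'$ with $A(\pi)>0$ and $B(\pi')>0$. Suppose there are, and fix $u\in(\pi,\pi')$. Then $A(u)$ and $B(u)$ are both positive.

If $A(u)\le B(u)$, take a seller $i$ with $q_i>0$ and $\pi_i\le\pi$. Since

$$
A(\pi_i)\le A(u)\le B(u)\le B(\pi_i),
$$

he sells all of $q_i$ by (R1). Raising his price to $u$ changes neither $A(u)$ nor $B(u)$. He therefore still sells all of $q_i$, and earns $(u-\pi_i)q_i>0$ more. If instead $B(u)\le A(u)$, a buyer with positive quantity and price at least $\pi'$ gains in the same way by lowering his price to $u$. Either case contradicts Definition 1.

Now let $t$ attain the maximum in (1). Then $A(t),B(t)\ge V>0$, and (3) follows from what we just showed.

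Finally, some user $i$ sells and some user $j$ buys a positive quantity. By (3), (R1), and (R2), we have $\pi_i\le t\le\pi_j$. Their gains are nonnegative, so (2) gives

$$
\theta<\theta+v_i\le\pi_i\le t\le\pi_j\le v_j<\kappa . \qquad ∎
$$

## Appendix C: Proof of Lemma 2

(a) Switching to a selling bid does not increase $B$, so by (3) and (R1), user $i$ cannot sell above $t$. Likewise, he cannot buy below $t$. A bid with role $a$ and price $\pi$ that transacts $r$ units therefore gives him

$$
G_i^a(t,r)-|t-\pi|\,r\ \le\ W_i(t).
$$

Equality requires both an optimal trade at $t$ and $|t-\pi|\,r=0$.

(b) His bid does not affect $A$ or $B$. For $\pi<t$ we have $A(\pi)=0<B(\pi)$, so the bid $(s,\pi,\sigma_i)$ is transacted in full. Likewise, $(b,\pi,\delta_i)$ is transacted in full for $\pi>t$. As $\pi\to t$, these bids and the zero bid give gains that tend to the three terms in $W_i(t)$. ∎

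## Appendix D: Proof of Theorem 1

(a) By Assumption 1, $S-D$ is continuous and strictly increasing on $[0,\kappa]$. Since $S(\theta)=0$ and $D(\kappa)=0$, it has exactly one zero $\hat\pi$, which lies in $[\theta,\kappa]$. If $\theta<\kappa$, then $S(\kappa)>0$, so $\hat\pi<\kappa$ and $D(\hat\pi)>0$.

(b) Table 1 at $\hat\pi$ satisfies (3), and $A(\hat\pi)=S(\hat\pi)=D(\hat\pi)=B(\hat\pi)$. If $\theta<\kappa$, this value is positive, so every bid is transacted in full by (R1) and (R2). If $\theta=\kappa$, then $\hat\pi=\kappa$ and all quantities are zero. In both cases user $i$ gains $W_i(\hat\pi)$, which no bid can exceed by Lemma 2(a).

(c) Take $t$ from Lemma 1. By Lemma 2, the equilibrium gain of each user $i$ is both at most and at least $W_i(t)$. The equality case shows that all transactions take place at $t$, and that every non-threshold user makes the trade in Table 1 at $t$. Threshold users have measure zero, so $S(t)=V=D(t)$. Hence $t=\hat\pi$ by (a). ∎

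## Appendix E: Proof of Theorem 2

(a) Given a competitive outcome at $t$ with positive volume, let each user bid his trade at price $t$. Then (3) holds and $A(t)=B(t)>0$. All bids are transacted in full, and the profile is an NE by Lemma 2(a).

Conversely, take an NE with trade, and take $t$ from Lemma 1. By Lemma 2(a), it suffices to show that each user $i$ gains at least $W_i(t)$. In a large market this follows from Lemma 2(b). In a finite market it is clear when $W_i(t)=0$, so we consider the other users.

Suppose that $v_i<t-\theta$. User $i$ buys nothing, since he would pay at least $t>v_i$. The other users therefore request at least $V$ at price $t$. For any $\pi<t$, the deviation $(s,\pi,q)$ with $q=\min\{\sigma_i,V\}$ gives $A(\pi)=q\le B(\pi)$, so it is transacted in full. Letting $\pi\to t$, we see that his equilibrium gain is at least

$$
(t-\theta-v_i)\min\{\sigma_i,V\}. \tag{5}
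$$

By (2), he thus sells at least $\min\{\sigma_i,V\}$. Symmetrically, a user with $v_i>t$ gains at least $(v_i-t)\min\{\delta_i,V\}$ and buys at least $\min\{\delta_i,V\}$.

It remains to show that $V>m$, for then these lower bounds equal $W_i(t)$. By thickness, we may assume $S^\circ(t)>m$, as the case $D^\circ(t)>m$ is symmetric. Then at least two users have $v_i<t-\theta$. All such users sell positive amounts, so each sells less than $V$, and hence at least $\sigma_i$. Thus $V\ge S^\circ(t)>m$.

(b) The trades $z'$ of Table 1 at $\hat\pi$ are competitive, so Table 1 is an NE as in (a). Let $z$ be the trades of any NE with trade. By (a), they are competitive at some price $t$.

We use the standard welfare argument. Let $\Gamma(\pi,z)$ be the users' total gain when the trades $z$ are settled at price $\pi$. It does not depend on $\pi$ when the totals sold and bought are equal. Hence

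$$
\Gamma(\hat\pi,z)=\Gamma(t,z)\ge\Gamma(t,z')=\Gamma(\hat\pi,z')=\int W_i(\hat\pi)\,d\mu .
$$

So almost every trade in $z$ is optimal at $\hat\pi$. Both sides of (4) are positive, so $0<\hat\pi<\kappa$, and the optimal trade of each non-threshold user is unique. Thus $z=z'$ almost everywhere.

(c) The function $S-D^\circ$ is nondecreasing and right-continuous, negative at $0$, and nonnegative at $\kappa$. Let $t$ be the least price with $S(t)\ge D^\circ(t)$. Taking left limits gives $S^\circ(t)\le D(t)$. Therefore

$$
m<\max\{S^\circ(t),D^\circ(t)\}\le\min\{S(t),D(t)\}.
$$

Let the non-threshold users follow Table 1 at $t$. By the last inequality, the threshold users on the side with the smaller total can make up the difference. This is a competitive outcome with positive volume, and (a) applies. ∎

## Appendix F: Proof of Corollary 1

Normalize $\mu(\mathcal I)=1$, and use the subscript $I$ for the sampled market. By the strong law of large numbers, at each fixed price, $S_I/I$ and $S_I^\circ/I$ tend to $S$, while $D_I/I$ and $D_I^\circ/I$ tend to $D$, almost surely. Integrability also gives $m_I/I\to0$ almost surely.

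Since $S(\hat\pi)=D(\hat\pi)>0$, both $S_I^\circ(\hat\pi)$ and $D_I^\circ(\hat\pi)$ eventually exceed $m_I$. The market is then thick, because $S_I^\circ$ is nondecreasing and $D_I^\circ$ is nonincreasing.

By Lemma 1 and Theorem 2(a), the price $t\in(\theta,\kappa)$ of any NE with trade satisfies

$$
S_I^\circ(t)\le V\le D_I(t),\qquad D_I^\circ(t)\le V\le S_I(t).
$$

Fix a small rational $\eta>0$. If $t\ge\hat\pi+\eta$, then $S_I^\circ(\hat\pi+\eta)\le D_I(\hat\pi+\eta)$. This fails for all large $I$, because $S>D$ at $\hat\pi+\eta$. The case $t\le\hat\pi-\eta$ is excluded in the same way. ∎
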